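# Last-iterate convergence of the Fisher-Rao gradient flow for min-max games without entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fisher-Rao gradient flow solves entropy-regularized min-max games exponentially fast. We ask what happens on continuous strategy spaces when the entropy is removed. For a smooth payoff with a unique, finitely supported, non-degenerate mixed Nash equilibrium, we prove that the flow converges from all positive $C^2$ initial densities if and only if the payoff is constant on the support of the equilibrium. This holds whenever one player's equilibrium strategy is pure. The Nikaidò-Isoda error then has order $t^{-1}$ if both strategies are pure, and generically has exact order $t^{-1/2}$ otherwise. In the latter case simultaneous mirror descent-ascent with a small constant step also converges, with an exponent that depends on the step size.

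## 1 Introduction

Adversarial training and distributionally robust learning lead to min-max games over probability measures. Lascu, Majka and Szpruch (2024) proved that the Fisher-Rao (FR) gradient flow converges exponentially to the mixed Nash equilibrium (MNE) of such a game when both players pay an entropy penalty.

Their Appendix D illustrates what is lost without the penalty. It treats a payoff $\Phi(x)-\Phi(y)$, in which the players do not interact, and presents the resulting rate $1/t$ as a worst-case example. For players who do interact, matrix games suggest a worse outcome. There the flow is the replicator dynamics, which is Hamiltonian and cycles around mixed equilibria.

This raises the question: *which interacting games on continuous strategy spaces does the unregularized FR flow solve, and how fast?* We answer it for non-degenerate games. Between the rate $1/t$ and non-convergence lies a third regime, in which the flow converges to a mixed equilibrium despite being Hamiltonian.

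### 1.1 Notation and setup

Let $\mathcal X\subset\mathbb R^{d_1}$ and $\mathcal Y\subset\mathbb R^{d_2}$ be compact convex sets with non-empty interior, and put $d=d_1+d_2$. Let $f$ be $C^\infty$ on a neighbourhood of $\mathcal X\times\mathcal Y$. We identify measures with their densities, and write $\nu(\varphi)=\int\varphi\,\mathrm d\nu$, $f(x,\mu)=\int f(x,y)\mu(\mathrm dy)$, and so on. The game is
$$\min_{\nu\in\mathcal P(\mathcal X)}\max_{\mu\in\mathcal P(\mathcal Y)}f(\nu,\mu).$$
After subtracting a constant from $f$, its value is $0$. The Nikaidò-Isoda error
$$\operatorname{NI}(\nu,\mu)=\max_y f(\nu,y)-\min_x f(x,\mu)$$
is weakly continuous and vanishes exactly at the MNEs.

### 1.2 Fisher-Rao gradient flow without entropy

The flow is
$$\partial_t\nu_t=-\big(f(\cdot,\mu_t)-f(\nu_t,\mu_t)\big)\nu_t,\qquad \partial_t\mu_t=\big(f(\nu_t,\cdot)-f(\nu_t,\mu_t)\big)\mu_t .$$
Equivalently, $\nu_t\propto e^{-U_t}$ and $\mu_t\propto e^{-W_t}$, where
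$$\dot U_t=f(\cdot,\mu_t),\qquad \dot W_t=-f(\nu_t,\cdot).\tag{1}$$
We take $(U_0,W_0)$ in $\mathcal D=C^2(\mathcal X)\times C^2(\mathcal Y)$. The map $U\mapsto e^{-U}/\int e^{-U}$ is Lipschitz from the supremum norm to $L^1$. Hence the right-hand side of (1) is bounded and Lipschitz on $\mathcal D$, and defines a continuous global flow. Along it,
$$\partial_t\log\big(\nu_t(x)\mu_t(y)\big)=f(\nu_t,y)-f(x,\mu_t).\tag{2}$$
Simultaneous mirror descent-ascent (MDA), or multiplicative weights, is the Euler scheme
$$U_{t+\eta}=U_t+\eta f(\cdot,\mu_t),\qquad W_{t+\eta}=W_t-\eta f(\nu_t,\cdot),\qquad t\in\eta\mathbb N.\tag{3}$$

#### 1.2.1 Sketch of the convergence mechanism

As a heuristic, take $f=\frac12x^2+\lambda xy$ with $x\in\mathbb R$ and $y\in\{\pm1\}$. The flow preserves the family $\nu_t\propto e^{-tx^2/2-qx}$, $\mu_t(\pm1)\propto e^{\pm p}$, on which it reads
$$\dot q=\lambda\tanh p,\qquad \dot p=-\lambda q/t.$$
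As $\nu_t$ concentrates, its mean responds more slowly to the opponent, and the frequency of this oscillator falls like $t^{-1/2}$. In the time $s=2\lambda\sqrt t$ the equation becomes $p''+p'/s+\tanh p=0$, a nonlinear Bessel equation. So we expect $p$ to have amplitude $t^{-1/4}$, and the NI error to have order $t^{-1/2}$.

Area in the $(q,p)$ plane is still preserved, because $q$ has amplitude $t^{1/4}$. Preservation of area also prevents faster convergence of an open set of initial conditions. In a general game, Gromov's non-squeezing theorem plays this role.

### 1.3 Our contribution

We give a necessary and sufficient condition for global last-iterate convergence of (1), and determine the rate whenever it holds (Theorem 2.3). No convexity of $f$ and no proximity to the equilibrium are assumed. We then show that (3) converges in the mixed regime, and that the step size changes the exponent (Theorem 2.4).

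### 1.4 Related works

For unregularized continuous games, Hsieh et al. (2019) and Domingo-Enrich et al. (2020) give guarantees for time averages. Chizat (2022) obtains sharp rates for mirror descent in minimization problems over measures.

Our non-degeneracy assumptions are those of Wang and Chizat (2023a), who work on tori. They prove local exponential convergence of an implicit particle method that moves both weights and positions. Their Lyapunov function, a relative entropy of weights plus squared displacements, has the shape of (10) below. Wang and Chizat (2023b) show that curvature in the positions can make gradient dynamics locally convergent. The flow (1) has no transport term, and our results are global.

In matrix games with an interior equilibrium, the flow is recurrent (Mertikopoulos et al., 2018) and MDA moves away from the equilibrium (Bailey and Piliouras, 2018). Convergence can be restored by optimism (Wei et al., 2021; Orabona, 2026). For the Hamiltonian structure, see Hofbauer (1996), Bailey and Piliouras (2019) and Lechon-Alonso et al. (2025).

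Feng et al. (2024) brought non-squeezing to learning in finite games, obtaining a covariance inequality for small initial uncertainty. Passing non-squeezing to infinite dimensions by finite-dimensional approximation, and using it to exclude uniform attraction, is due to Kuksin (1995). Correcting an energy by a cross term is classical for damped oscillators; see Cabot et al. (2009) on vanishing damping.

To our knowledge, neither convergence of (1) or (3) to a non-pure equilibrium in this setting nor the exponents below have been established before.

## 2 Main results

**Assumption 1** (Unique sparse equilibrium). The game has a unique MNE, of the form
$$\nu^*=\sum_{i\in I}a_i\delta_{x_i},\qquad \mu^*=\sum_{j\in J}a_j\delta_{y_j},$$
where $I,J$ are disjoint finite sets, the weights are positive, and the atoms are interior points.

Throughout, $i\in I$, $j\in J$ and $k\in I\cup J$. The functions $g=f(\cdot,\mu^*)$ and $h=-f(\nu^*,\cdot)$ are non-negative and vanish at the atoms.

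**Assumption 2** (Non-degeneracy). The functions $g$ and $h$ have no other zeros, and the matrices $H_i=\nabla^2g(x_i)$ and $H_j=\nabla^2h(y_j)$ are positive definite.

**Definition 2.1.** The MNE is *pure* if $|I|=|J|=1$. It is *riskless* if $f(x_i,y_j)=0$ for all $i,j$, that is, if equilibrium play yields the value of the game with certainty.

**Remark 2.2.** If $|I|=1$, then $f(x_i,y_j)=-h(y_j)=0$, so the MNE is riskless. The same holds if $|J|=1$. This covers every game satisfying our assumptions in which $f$ is convex in $x$, since then the zero set of $g$ is both convex and finite.

We write $\tilde O(\cdot)$ for a bound that holds up to a power of $\log t$.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let $(\nu_t,\mu_t)$ solve (1).*

*(i) If the MNE is pure, then for every initial condition in $\mathcal D$,*
$$\operatorname{NI}(\nu_t,\mu_t)=\frac{d}{2t}+\tilde O(t^{-2}).$$

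*(ii) Suppose the MNE is riskless but not pure. There are constants $c_1,c_2>0$ and a continuous function $\mathcal A:\mathcal D\to[0,\infty)$, positive on an open dense set, such that for every initial condition*
$$\operatorname{NI}(\nu_t,\mu_t)\le \frac{c_2\,\mathcal A(U_0,W_0)}{\sqrt t}+\tilde O(t^{-3/4}),$$
$$\frac1t\int_t^{2t}\operatorname{NI}(\nu_s,\mu_s)\,\mathrm ds\ge \frac{c_1\,\mathcal A(U_0,W_0)}{\sqrt t}-\tilde O(t^{-3/4}).$$

*(iii) If the MNE is not riskless, then for a dense set of initial conditions $(\nu_t,\mu_t)$ has no weak limit and $\operatorname{NI}(\nu_t,\mu_t)\not\to0$. If, moreover, $|I|=|J|$ and the matrix $(f(x_i,y_j))$ has rank $|I|-1$, then $\liminf_{t\to\infty}\operatorname{NI}(\nu_t,\mu_t)>0$ on an open dense set.*

*In particular, the flow converges weakly from every initial condition in $\mathcal D$ if and only if the MNE is riskless.*

The discrete-time exponents depend on how one player's weights push the other player's atoms. Put $D_i\varphi=H_i^{-1/2}\nabla\varphi(x_i)$ and $D_j\psi=H_j^{-1/2}\nabla\psi(y_j)$. Equip
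$$\mathsf P=\Big\{p\in\mathbb R^{I\cup J}:\sum_ia_ip_i=\sum_ja_jp_j=0\Big\},\qquad \mathsf Z=(\mathbb R^{d_1})^I\times(\mathbb R^{d_2})^J$$
with the inner products $\langle u,v\rangle=\sum_ka_k\,u_k\cdot v_k$ and the associated norms $\|\cdot\|$. Define $B:\mathsf P\to\mathsf Z$ by
$$(Bp)_i=\sum_ja_jp_jD_if(\cdot,y_j),\qquad (Bp)_j=-\sum_ia_ip_iD_jf(x_i,\cdot).$$
In case (ii), $B$ is injective by Lemma 3.1. Let $0<\lambda_-\le\lambda_+$ be its extreme singular values.

**Theorem 2.4.** *In case (ii), fix $(U_0,W_0)\in\mathcal D$. There is $\eta_0>0$ such that, for $0<\eta\le\eta_0$, the iterates (3) satisfy*
$$\limsup_{t\to\infty}\ t^{\frac12-\eta\lambda_+^2}\operatorname{NI}(\nu_t,\mu_t)<\infty$$
*and, if $\mathcal A(U_0,W_0)>0$,*
$$\limsup_{t\to\infty}\ t^{\frac12-\eta\lambda_-^2}\operatorname{NI}(\nu_t,\mu_t)>0.$$

**Example 2.5.** On $[-2,2]^2$ take $f=\frac12x^2-(y^2-1)^2+\lambda xy$ with $\lambda>0$. The unique MNE is $\nu^*=\delta_0$, $\mu^*=\frac12(\delta_{-1}+\delta_1)$. Here $g=\frac12x^2$, $h=(y^2-1)^2$ and $\lambda_\pm=\lambda$. For generic initial data the flow has rate exactly $t^{-1/2}$, however weak the interaction. After $n$ small steps, MDA has rate exactly $(\eta n)^{-1/2+\eta\lambda^2}$. Replacing $\frac12x^2$ by $(x^2-1)^2$ gives a game in which the flow generically stays away from equilibrium.

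**Remark 2.6.** The rates are asymptotic, and their constants depend on the game. We do not know whether the non-convergent initial conditions in (iii) contain an open dense set without the additional hypothesis.

## 3 Proof of Theorem 2.3

Estimates hold for $t\ge t_0$. Both $t_0$ and the constants depend only on the game and on a bound for $\|(U_0,W_0)\|_{\mathcal D}$.

Partition the strategy spaces into nearest-atom cells $\mathcal X_i$ and $\mathcal Y_j$. By Assumption 2, $g\ge c|x-x_i|^2$ on $\mathcal X_i$ and $h\ge c|y-y_j|^2$ on $\mathcal Y_j$. Set
$$\alpha_i=\nu_t(\mathcal X_i),\quad \alpha_j=\mu_t(\mathcal Y_j),\qquad q_i=D_iU_t,\quad q_j=D_jW_t,\qquad z=q/\sqrt t,$$
$$\varepsilon=\big(1+\|U_t-tg\|_{C^2}+\|W_t-th\|_{C^2}\big)/t .$$
We use three lemmas, proved in Appendix A.

**Lemma 3.1** (Concentration). *We have $\varepsilon=O(\sqrt{\log t/t})$. If the MNE is riskless, then $B$ is injective.*

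**Lemma 3.2** (Laplace expansion). *Whenever $\varepsilon=O(\sqrt{\log t/t})$, we have*
$$\nu_t(x_i)=\alpha_i\,(t/2\pi)^{d_1/2}\sqrt{\det H_i}\;e^{-|z_i|^2/2}\big(1+\tilde O(\varepsilon)\big),\tag{4}$$
$$\nu_t(\varphi)=\sum_i\alpha_i\big(\varphi(x_i)-t^{-1}D_i\varphi\cdot q_i\big)+\tilde O(\|\varphi\|_{C^2}/t),\tag{5}$$
$$2t\,\nu_t(g)=d_1+\sum_i\alpha_i|z_i|^2+\tilde O(\varepsilon).\tag{6}$$
*Under $\nu_t(\cdot\,|\,\mathcal X_i)$, each fixed moment of $\zeta=z_i+\sqrt t\,H_i^{1/2}(x-x_i)$ is within $\tilde O(t^{-1/2})$ of the standard Gaussian moment. The analogous statements hold for $\mu_t$ and $h$.*

**Lemma 3.3** (Non-squeezing). *Let $\Lambda$ and $\Lambda'$ be finite linear combinations of point values and first derivatives, acting on functions of $x$ and $y$ respectively. Suppose $\Lambda\Lambda'f\ne0$. Then every non-empty open subset of $\mathcal D$ contains a compact set $\mathcal K$ of initial conditions such that*
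$$\inf_{t\ge0}\ \operatorname{osc}_{\mathcal K}(\Lambda U_t)\cdot\operatorname{osc}_{\mathcal K}(\Lambda'W_t)>0,$$
*where $\operatorname{osc}=\sup-\inf$.*

The proof has three parts.

- Steps 1 and 2 construct a Lyapunov function and reduce the flow to a perturbed finite-dimensional system.
- Step 3 proves non-convergence.
- Steps 4 to 6 prove convergence and find the rate.

**Step 1: A renormalized relative entropy.** The Lyapunov function $\operatorname{D_{KL}}(\nu^*|\nu_t)+\operatorname{D_{KL}}(\mu^*|\mu_t)$ of Lascu et al. is infinite here. We replace it by
$$E=\sum_ia_i\log\frac{a_i\sqrt{\det H_i}}{\nu_t(x_i)}+\sum_ja_j\log\frac{a_j\sqrt{\det H_j}}{\mu_t(y_j)}+\frac d2\log\frac t{2\pi}.$$
Integrating (2) against $\nu^*\otimes\mu^*$ and using (6) gives
$$t\dot E=\frac d2-t\nu_t(g)-t\mu_t(h)=-\frac12\sum_k\alpha_k|z_k|^2+\tilde O(\varepsilon).\tag{7}$$

Define $p\in\mathsf P$ by centring the numbers $\log\big(\nu_t(x_i)/(a_i\sqrt{\det H_i})\big)$, and likewise on $J$. Then, for constants $b_k$ depending only on the game,
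$$p_i=b_i-U_t(x_i)+\nu^*(U_t),\qquad p_j=b_j-W_t(y_j)+\mu^*(W_t).\tag{8}$$
By (4),
$$\alpha_i=\frac{a_ie^{p_i+|z_i|^2/2}}{\sum_{i'}a_{i'}e^{p_{i'}+|z_{i'}|^2/2}}\big(1+\tilde O(\varepsilon)\big),\tag{9}$$
and likewise on $J$. Hence
$$E=\sum_ka_k\log\frac{a_k}{\alpha_k}+\frac12\|z\|^2+\tilde O(\varepsilon)=\mathcal E(p,z)+\tilde O(\varepsilon),\tag{10}$$
where
$$\mathcal E(p,z)=\log\sum_ia_ie^{p_i+|z_i|^2/2}+\log\sum_ja_je^{p_j+|z_j|^2/2}.$$

By (7) and Lemma 3.1, $E+t^{-1/3}$ is non-increasing for $t\ge t_0$. By (10), it has a limit $E_\infty\ge0$, the vector $z$ is bounded, and the $\alpha_k$ are bounded below. By (9), $p$ is bounded too.

Put $N^2=\|p\|^2+\|z\|^2$. Jensen's inequality shows that $\mathcal E>0$ away from the origin, and $\mathcal E=\frac12N^2+O(N^3)$. So $\mathcal E$ is comparable to $N^2$ along the flow.

**Step 2: The reduced system.** Define $\xi\in\mathsf P$ by $\alpha_k=a_k(1+\xi_k)$. By (9),
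$$\xi=p+O(N^2)+\tilde O(\varepsilon).\tag{11}$$
From (1), (6) and (8),
$$\dot p_i=-f(x_i,\mu_t)+O(t^{-1}),\qquad \dot p_j=f(\nu_t,y_j)+O(t^{-1}),$$
$$\dot q_i=D_if(\cdot,\mu_t),\qquad \dot q_j=-D_jf(\nu_t,\cdot).$$
Expand the right-hand sides by (5). The constant terms vanish, because $g$, $h$ and their gradients vanish at the atoms. We obtain
$$\dot p=K\xi-t^{-1}B^*q+t^{-1}\Gamma_1(\xi,q)+\tilde O(t^{-1}),\tag{12}$$
$$\dot q=B\xi+t^{-1}Sq+t^{-1}\Gamma_2(\xi,q)+\tilde O(t^{-1}).\tag{13}$$
Here $\Gamma_1,\Gamma_2$ are fixed bilinear maps into $\mathsf P,\mathsf Z$. With $C_{ij}=H_i^{-1/2}\nabla^2_{xy}f(x_i,y_j)H_j^{-1/2}$, the linear maps are
$$\begin{aligned}
(K\xi)_i&=-\sum_ja_jf(x_i,y_j)\xi_j,&(K\xi)_j&=\sum_ia_if(x_i,y_j)\xi_i,\\
(B^*q)_i&=-\sum_ja_jD_jf(x_i,\cdot)\cdot q_j,&(B^*q)_j&=\sum_ia_iD_if(\cdot,y_j)\cdot q_i,\\
(Sq)_i&=-\sum_ja_jC_{ij}q_j,&(Sq)_j&=\sum_ia_iC_{ij}^\top q_i.
\end{aligned}$$
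The operators $K$ on $\mathsf P$ and $S$ on $\mathsf Z$ are skew-adjoint, and $B^*$ is the adjoint of $B$. The MNE is riskless exactly when $K=0$.

**Step 3: Proof of (iii).** The time averages have NI error tending to zero (see A.1), so a weak limit of the flow must be the MNE. By compactness and uniqueness, weak convergence is therefore equivalent to $\operatorname{NI}(\nu_t,\mu_t)\to0$.

If the flow converges, then $\alpha\to a$. So $\|z\|^2\to2E_\infty$ by (10), and $t\dot E\to-E_\infty$ by (7). Since $E$ is bounded, this forces $E_\infty=0$.

Suppose that $f(x_i,y_j)\neq0$ and that $E_\infty=0$ on a non-empty open set. Take $\Lambda=\delta_{x_i}-\nu^*$ and $\Lambda'=\delta_{y_j}-\mu^*$, so that $\Lambda\Lambda'f=f(x_i,y_j)$. Let $\mathcal K$ be given by Lemma 3.3. The continuous functions $E+t^{-1/3}$ decrease to $0$ on $\mathcal K$, and by Dini's theorem they do so uniformly. Thus $p\to0$ uniformly on $\mathcal K$. By (8), both oscillations in Lemma 3.3 tend to zero, a contradiction. Hence $\{E_\infty>0\}$ is dense, which proves the first assertion.

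Under the additional hypothesis, the left and right kernels of $(f(x_i,y_j))$ are spanned by the equilibrium weights. So $K$ is invertible on $\mathsf P$. Put
$$\Gamma=\Gamma_2-BK^{-1}\Gamma_1,\qquad w=q-BK^{-1}p-t^{-1}\Gamma(K^{-1}p,q).$$
We know that $q=O(\sqrt t)$, $\dot q=O(1)$ and $K^{-1}\dot p=\xi+O(t^{-1/2})$. Hence $w-q=O(1)$, and (12)–(13) give
$$\dot w=t^{-1}(S+BK^{-1}B^*)w+\tilde O(t^{-1}).$$
The operator in parentheses is skew-adjoint, so $\|w\|=\tilde O(1)$ and $z=\tilde O(t^{-1/2})$.

By (7), $E$ now converges uniformly on bounded sets of initial data. So $E_\infty$ is continuous and $\{E_\infty>0\}$ is open. On this set, (10) shows that $\alpha$ eventually stays away from $a$. No subsequence then converges to the MNE, and $\liminf\operatorname{NI}>0$.

**Step 4: A first rate.** From now on the MNE is riskless. Let $B^+=(B^*B)^{-1}B^*$, let $\Pi=BB^+$ be the orthogonal projection onto the range of $B$, and let $\Pi^\perp=\mathrm{Id}-\Pi$. If $\mathsf P=\{0\}$, then $B^+$ and $\Pi$ are zero. Define
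$$M=\langle B^+z,p\rangle,\qquad L_\kappa=E-\kappa t^{-1/2}M.$$
By (13), $\dot z=t^{-1/2}B\xi+O(t^{-1})$. Together with (12), this gives
$$\sqrt t\,\dot M=\langle\xi,p\rangle-\|\Pi z\|^2+O(\|\xi\|\|z\|^2)+\tilde O(t^{-1/2}N+\varepsilon).\tag{14}$$
Since $p$ is bounded,
$$\sum_ia_ip_ie^{p_i}=\sum_ia_ip_i(e^{p_i}-1)\ge c\sum_ia_ip_i^2 .$$
So (9) yields $\langle\xi,p\rangle=\sum_k\alpha_kp_k\ge c\|p\|^2-C\|z\|^2-\tilde O(\varepsilon)$. For a small fixed $\kappa>0$, (7) and (14) then imply
$$t\dot L_\kappa\le-c'N^2+\tilde O(t^{-1/2}).\tag{15}$$
Also $L_\kappa=\mathcal E+\tilde O(t^{-1/2})$. Therefore $t\dot L_\kappa\le-2\gamma L_\kappa+\tilde O(t^{-1/2})$ for some $\gamma\in(0,\frac14)$. Gronwall's inequality gives $N=O(t^{-\gamma})$.

This improves the bound on $\varepsilon$. Applying the analogue of (5) for $\mu_t$ to $f(x,\cdot)$ and its $x$-derivatives, we get, in $C^2(\mathcal X)$,
$$\partial_t(U_t-tg)=f(\cdot,\mu_t)-g=\sum_ja_j\xi_jf(\cdot,y_j)+O(\|q\|/t)+\tilde O(t^{-1}).\tag{16}$$
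By (13), $\xi=B^+\dot q+O(\|q\|/t)+\tilde O(t^{-1})$. Substitute this into (16), integrate, and argue in the same way for $W$. The result is
$$t\varepsilon\le C\|q(t)\|+C\int_{t_0}^t\frac{\|q(s)\|}{s}\,\mathrm ds+\tilde O(1).\tag{17}$$
Define $e_t=N^3+t^{-1/2}N+\varepsilon$. For any $\gamma\in(0,\frac14]$, (17) shows that
$$N=O(t^{-\gamma})\quad\Longrightarrow\quad \varepsilon=O(t^{-1/2-\gamma})\ \text{ and }\ e_t=O(t^{-3\gamma}).\tag{18}$$

**Step 5: The sharp rate.** Put $L=L_{1/4}$. By (7), (10), (11) and (14),
$$L=\tfrac12N^2+\tilde O(e_t),\qquad \sqrt t\,\dot M=\|p\|^2-\|\Pi z\|^2+\tilde O(e_t),\tag{19}$$
and $t\dot E=-\frac12\|z\|^2+\tilde O(e_t)$. Combining these gives
$$t\dot L=-\tfrac12L-\tfrac14\|\Pi^\perp z\|^2+\tilde O(e_t).\tag{20}$$

Suppose $N=O(t^{-\gamma})$ with $\gamma<\frac14$, and choose $\beta\in[\frac52\gamma,3\gamma)$ with $\beta\ne\frac12$. Then $t\dot L\le-\frac12L+O(t^{-\beta})$, so $N^2=O(t^{-\min(1/2,\beta)})$. We may thus replace $\gamma$ by $\min(\frac14,\frac54\gamma)$. After finitely many repetitions,
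$$N=O(t^{-1/4}),\qquad e_t=O(t^{-3/4}).$$

To control $\Pi^\perp z$, let $w=\Pi^\perp\big(q+S(B^+)^*p\big)$, so that $w=\Pi^\perp q+O(1)$. Since $\Pi^\perp B=0$ and $(B^+)^*B^*=\Pi$, equations (12)–(13) give
$$\dot w=t^{-1}\Pi^\perp Sw+O(t^{-1/2}N^2)+\tilde O(t^{-1}).\tag{21}$$
The first term is orthogonal to $w$, and the others are $\tilde O(t^{-1})$. Hence
$$\Pi^\perp q=\tilde O(1).\tag{22}$$

Now (20) gives $\frac{\mathrm d}{\mathrm dt}(\sqrt t\,L)=\tilde O(t^{-5/4})$. So $\mathcal A=\lim_{t\to\infty}\sqrt t\,L$ exists uniformly on bounded subsets of $\mathcal D$. It is therefore continuous, and
$$N^2=2\mathcal A\,t^{-1/2}+\tilde O(t^{-3/4}).\tag{23}$$
In particular $\mathcal A\ge0$. By (19), (22) and (23),
$$\|p\|^2=\mathcal At^{-1/2}+\tfrac12\sqrt t\,\dot M+\tilde O(t^{-3/4}).$$
As $M=O(t^{-1/2})$, integration by parts gives $\int_t^{2t}\sqrt s\,\dot M\,\mathrm ds=O(1)$. Thus
$$\frac1t\int_t^{2t}\|p\|^2\,\mathrm ds=2(\sqrt2-1)\mathcal A\,t^{-1/2}+\tilde O(t^{-3/4}).\tag{24}$$

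Suppose the MNE is not pure, say $|J|\ge2$. Since $B$ is injective, some vector $v=D_if(\cdot,y_j)$ is non-zero. Apply Lemma 3.3 in an arbitrary non-empty open set, with $\Lambda=v\cdot D_i$ and $\Lambda'=\delta_{y_j}-\mu^*$. Here
$$\Lambda\Lambda'f=|v|^2,\qquad \Lambda U_t=\sqrt t\,v\cdot z_i,\qquad \Lambda'W_t=b_j-p_j .$$
It follows that $\sqrt t\,\sup_{\mathcal K}N^2$ is bounded below. By (23), $\sup_{\mathcal K}\mathcal A>0$. Hence the open set $\{\mathcal A>0\}$ is dense.

**Step 6: The NI error.** For $r$ small in $C^2(\mathcal X)$,
$$\min(g+r)=\min_i\Big(r(x_i)-\tfrac12|D_ir|^2\Big)+O(\|r\|_{C^2}^3).\tag{25}$$
Indeed, the points of $\mathcal X_i$ at which $g+r\le r(x_i)$ lie within $O(\|r\|_{C^2})$ of $x_i$, and Taylor's formula applies there.

Take $r=f(\cdot,\mu_t)-g$. By (16) and risklessness, $\|r\|_{C^2}=O(t^{-1/4})$ and $r(x_i)=O(t^{-3/4})$. By (11) and (13), $D_ir=\dot q_i=(Bp)_i+O(t^{-1/2})$. Treating the other player in the same way, we find
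$$\operatorname{NI}(\nu_t,\mu_t)=\tfrac12\max_i|(Bp)_i|^2+\tfrac12\max_j|(Bp)_j|^2+O(t^{-3/4}).\tag{26}$$
The main term is comparable to $\|p\|^2$ because $B$ is injective. So (23) and (24) prove (ii).

If the MNE is pure, then $\xi=0$ and $\Pi=0$. By (22), (17) and (16), we have $q=\tilde O(1)$, $\varepsilon=\tilde O(t^{-1})$ and $\|r\|_{C^2}=\tilde O(t^{-1})$. Moreover $r(x_i)=-\mu_t(h)$. Hence (25) and (6) give
$$\operatorname{NI}(\nu_t,\mu_t)=\nu_t(g)+\mu_t(h)+\tilde O(t^{-2})=\frac d{2t}+\tilde O(t^{-2}),$$
which is (i). ∎

## A Technical results and proofs

### A.1 Proof of Lemma 3.1

**Step 1: A consequence of uniqueness.** Let $v\in\mathbb R^J$ have sum zero. Suppose that $r=\sum_jv_jf(\cdot,y_j)$ and $\nabla r$ vanish at every $x_i$. Then $|r|\le Cg$. For small $s$, the probability measure $\mu=\mu^*+s\sum_jv_j\delta_{y_j}$ satisfies $f(\cdot,\mu)=g+sr\ge0$, so it is optimal. Uniqueness forces $v=0$.

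The same argument applies to the other player. In the riskless case the conditions $r(x_i)=0$ are automatic, so $B$ is injective.

**Step 2: An error bound.** This step is in the spirit of the growth estimates of Wang and Chizat (2023a). Suppose $\operatorname{NI}(\nu,\mu)\le\Delta\le1$, and put $\varphi=f(\cdot,\mu)$. Then $\varphi\ge-\Delta$ and $\sum_ia_i\varphi(x_i)=-\mu(h)\le0$. Hence $\mu(h)\le\Delta$ and $|\varphi(x_i)|\le C\Delta$. Taylor's formula at distance $c\sqrt\Delta$ from the interior point $x_i$ then gives $|\nabla\varphi(x_i)|\le C\sqrt\Delta$.

With $v_j=\mu(\mathcal Y_j)-a_j$,
$$\Big\|\varphi-g-\sum_jv_jf(\cdot,y_j)\Big\|_{C^2}\le C\sum_j\int_{\mathcal Y_j}|y-y_j|\,\mu(\mathrm dy)\le C\sqrt\Delta .$$
The linear map $v\mapsto(r(x_i),\nabla r(x_i))_i$ of Step 1 is injective, so $|v|\le C\sqrt\Delta$. Thus $\|f(\cdot,\mu)-g\|_{C^2}\le C\sqrt\Delta$, and symmetrically $\|f(\nu,\cdot)+h\|_{C^2}\le C\sqrt\Delta$.

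**Step 3: Time averages.** The function $U_t$ is $Ct$-Lipschitz. By convexity, each ball of radius $1/t$ centred in $\mathcal X$ meets $\mathcal X$ in volume at least $ct^{-d_1}$. Hence $\nu_t\le Ct^{d_1}$, and similarly $\mu_t\le Ct^{d_2}$.

Integrating (2) shows that the averages $\bar\nu_t,\bar\mu_t$ over $[0,t]$ satisfy $t\operatorname{NI}(\bar\nu_t,\bar\mu_t)\le C\log t$. Since $U_t=U_0+tf(\cdot,\bar\mu_t)$ and $W_t=W_0-tf(\bar\nu_t,\cdot)$, Step 2 gives the bound on $\varepsilon$. ∎

### A.2 Proof of Lemma 3.2

We have $|z_i|\le C\sqrt t\,\varepsilon=O(\sqrt{\log t})$. Put $\omega=\sqrt t\,H_i^{1/2}(x-x_i)=\zeta-z_i$. Taylor's formula for $U_t-tg$ gives
$$U_t(x)-U_t(x_i)=tg(x)+z_i\cdot\omega+O(\varepsilon|\omega|^2).$$
On $\mathcal X_i\cap\{|\zeta|>\log t\}$ this is at least $c|\zeta|^2$. That region therefore contributes less than any power of $1/t$ to the integrals below.

The region $\{|\zeta|\le\log t\}$ lies inside $\mathcal X_i$ for large $t$. Since $t^{-1}+t^{-1/2}|z_i|\le C\varepsilon$, in this region
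$$tg(x)=\tfrac12|\zeta-z_i|^2+t^{-1/2}G_i(\zeta)+\tilde O(\varepsilon),\tag{27}$$
where $G_i$ is a fixed homogeneous cubic polynomial. Consequently,
$$\frac{\nu_t(x)}{\nu_t(x_i)}=e^{|z_i|^2/2}e^{-|\zeta|^2/2}\big(1-t^{-1/2}G_i(\zeta)+\tilde O(\varepsilon)\big).$$
As $G_i$ is odd, integration over $\mathcal X_i$ gives (4). It also gives, for each fixed polynomial $F$ and a standard Gaussian vector $Z$,
$$\nu_t\big(F(\zeta)\,\big|\,\mathcal X_i\big)=\mathbb E\big[F(Z)\big(1-t^{-1/2}G_i(Z)\big)\big]+\tilde O(\varepsilon).\tag{28}$$
This proves the assertion about moments. Formula (5) follows by integrating
$$\varphi(x)=\varphi(x_i)+t^{-1/2}D_i\varphi\cdot(\zeta-z_i)+O(\|\varphi\|_{C^2}|\omega|^2/t).$$
Finally, by (28) and parity, $|\zeta|^2$ has conditional mean $d_1+\tilde O(\varepsilon)$, while $\zeta$ and $G_i(\zeta)$ have conditional means $\tilde O(t^{-1/2})$. Integrating (27), and using $t^{-1/2}|z_i|\le C\varepsilon$ again, gives (6). ∎

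### A.3 Proof of Lemma 3.3

We use the following theorem of Gromov (1985). *If a ball of radius $\varrho$ in $(\mathbb R^{2m+2},\sum_{l=0}^m\mathrm dQ_l\wedge\mathrm dP_l)$ embeds symplectically into $\{Q_0^2+P_0^2<R^2\}$, then $\varrho\le R$.*

**Step 1: Factorizing the payoff.** Put $\chi=\Lambda\Lambda'f$, $\phi_0=\Lambda'f/\chi$ and $\psi_0=\Lambda f$. Then $\Lambda\phi_0=1$ and $\Lambda'\psi_0=\chi$. Both $\Lambda$ and $\Lambda'$ annihilate $\tilde f=f-\phi_0\otimes\psi_0$.

Extend $\tilde f$ to a smooth periodic function and expand it in products of real trigonometric functions. Splitting each rapidly decaying coefficient evenly between the two factors gives
$$\tilde f=\sum_{l\ge1}\phi_l\otimes\psi_l,\qquad \sum_l\big(\|\phi_l\|_{C^2}^2+\|\psi_l\|_{C^2}^2\big)<\infty .$$
The bounded projections $\phi\mapsto\phi-(\Lambda\phi)\phi_0$ and $\psi\mapsto\psi-(\Lambda'\psi)\psi_0/\chi$ leave $\tilde f$ unchanged. Applying them termwise, we may assume that $\Lambda\phi_l=\Lambda'\psi_l=0$ for $l\ge1$.

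Fix $(U^\circ,W^\circ)$ in the given open set. Let $\mathcal K$ consist of the pairs
$$U=U^\circ+\sum_{l\ge0}Q_l\phi_l,\qquad W=W^\circ+\sum_{l\ge0}P_l\psi_l,\qquad \sum_l(Q_l^2+P_l^2)\le\varrho^2 .$$
It is a translate of the image of a closed Hilbert ball under a compact operator, so it is compact. For small $\varrho$ it lies in the open set.

**Step 2: Truncation.** Replace $f$ in (1) by $f_m=\sum_{l=0}^m\phi_l\otimes\psi_l$. The resulting flow preserves the affine space parametrized by $(Q_l,P_l)_{l\le m}$. On it the flow is induced by
$$\dot Q_l=\mu(\psi_l)=\partial_{P_l}\mathcal H,\qquad \dot P_l=-\nu(\phi_l)=-\partial_{Q_l}\mathcal H,$$
where $\mathcal H=-\log\int e^{-U}-\log\int e^{-W}$. So its time-$t$ map is symplectic in these coordinates.

Suppose that, on the image of the ball of radius $\varrho$, the pair $(Q_0,P_0)$ lies in an open rectangle with sides $A,A'$. A translation and a scaling $(Q_0,P_0)\mapsto(sQ_0,P_0/s)$ put this rectangle in a disc of radius $\sqrt{AA'/2}$. Gromov's theorem gives $AA'\ge2\varrho^2$.

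Now $\Lambda U=\Lambda U^\circ+Q_0$ and $\Lambda'W=\Lambda'W^\circ+\chi P_0$. So for the truncated flow the product of the oscillations over $\mathcal K$ is at least $2|\chi|\varrho^2$, for every $t$ and $m$.

As $m\to\infty$, the truncated vector fields converge uniformly on $\mathcal D$ to the Lipschitz vector field (1). By Gronwall's inequality the time-$t$ maps converge uniformly, and the bound passes to the limit. ∎

## B Discrete-time Fisher-Rao dynamics: proof of Theorem 2.4

We keep the notation of Section 3, but a dot now denotes the difference quotient $(X_{t+\eta}-X_t)/\eta$. Constants are uniform in sufficiently small $\eta$. Since (3) is the Euler scheme of a bounded Lipschitz equation, it converges to (1) on bounded time intervals as $\eta\to0$.

**Step 1: Concentration.** The right-hand side of (2) acquires the term $-R_t$, where
$$R_t=\frac1\eta\log\Big[\nu_t\big(e^{-\eta f(\cdot,\mu_t)}\big)\,\mu_t\big(e^{\eta f(\nu_t,\cdot)}\big)\Big].$$
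The first-order terms cancel, so $0\le R_t\le C\eta\iint f^2\,\mathrm d\nu_t\mathrm d\mu_t$. Risklessness gives $f(x,y)^2\le C(g(x)+h(y))$. For small $\eta$, therefore, $R_t\le\frac12(\nu_t(g)+\mu_t(h))$.

Sum the modified identity (2), integrate against $\nu^*\otimes\mu^*$, and use the density bounds of A.1. This gives
$$\sum_{s<t}\eta R_s\le\sum_{s<t}\eta\big(\nu_s(g)+\mu_s(h)-R_s\big)\le C\log t .$$
Hence $t\operatorname{NI}(\bar\nu_t,\bar\mu_t)\le C\log t$ as before. Lemmas 3.1 and 3.2 and formulas (9)–(10) remain valid, and (7) holds with $tR_t$ added on the right.

**Step 2: The energy added by one step.** Consider a large time at which $E\le2$. Then $N$ is bounded and the $\alpha_k$ are bounded below. Since $p$ and $q$ are affine in $(U,W)$, equations (11)–(13) are unchanged.

Put $\varphi=f(\cdot,\mu_t)$. We have $\varphi(x_i)=-\dot p_i+O(t^{-1})$ and $D_i\varphi=\dot q_i$. So on $\mathcal X_i$, Taylor's formula gives
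$$\sqrt t\,\varphi=(B^*z)_i+(Bp)_i\cdot\zeta+(1+|\zeta|^2)\big(O(N^2)+\tilde O(t^{-1/2})\big).$$
Moreover,
$$\log\nu_t(e^{-\eta\varphi})=-\eta\nu_t(\varphi)+\tfrac12\eta^2\operatorname{Var}_{\nu_t}\varphi+O\big(\eta^3\nu_t(|\varphi|^3)\big).$$
Use the moments in Lemma 3.2 and the identity $\sum_ia_i(B^*z)_i=0$, and add the corresponding expression for $\mu_t$. We obtain
$$tR_t=\frac\eta2\Big(\|Bp\|^2+\|B^*z\|^2+O(N^3)+\tilde O(t^{-1/2}N+t^{-1})\Big).\tag{29}$$

The relation $\dot z=t^{-1/2}B\xi+O(t^{-1})$ still holds. The discrete product rule adds $\eta\langle B^+\dot z,\dot p\rangle=O(N^2/t)+\tilde O(t^{-2})$ to $\dot M$, which is absorbed in the error of (14). The factor $t^{-1/2}$ in $L_\kappa$ contributes $O(t^{-1/2}|M_{t+\eta}|)$ to $t\dot L_\kappa$, which is within the same error. By (29), $tR_t\le C\eta N^2+\tilde O(t^{-1/2})$. So (15) holds for small $\eta$, with a smaller $c'$.

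Along the continuous flow $E\to0$. We can therefore fix a large $t_1$, and then take $\eta$ so small that $E\le1$ at the first grid time after $t_1$. While $E\le2$, (15) bounds the total increase of $L_\kappa$ by $\tilde O(t_1^{-1/2})$. Also $L_\kappa-E=O(t^{-1/2})$, including at the next grid time. By induction, $E\le2$ at all later times.

As in Section 3, it follows that $N=O(t^{-\gamma})$ for some $\gamma>0$, and that (16)–(19) hold, with sums in place of integrals. Equation (20) becomes
$$t\dot L=-\tfrac12L-\tfrac14\|\Pi^\perp z\|^2+\tfrac\eta2\big(\|Bp\|^2+\|B^*z\|^2\big)+\tilde O(e_t).\tag{30}$$

**Step 3: The exponents.** We have
$$\lambda_-^2\big(N^2-\|\Pi^\perp z\|^2\big)\le\|Bp\|^2+\|B^*z\|^2\le\lambda_+^2N^2 .$$
Put $\theta_\pm=\frac12-\eta\lambda_\pm^2$, and take $\eta$ so small that $\theta_+\ge\frac25$. Then $t\dot L\le-\frac25L+\tilde O(e_t)$. The iteration following (20) gives $N=O(t^{-1/5})$ and $e_t=O(t^{-3/5})$.

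Equation (21) is unchanged, and orthogonality gives
$$\|w_{t+\eta}\|\le(1+C\eta^2t^{-2})\|w_t\|+C\eta t^{-9/10}.$$
So $\|\Pi^\perp z\|^2=O(t^{-4/5})$, and (30) yields
$$-\theta_-L-\tilde O(t^{-3/5})\le t\dot L\le-\theta_+L+\tilde O(t^{-3/5}).$$

The products $\prod_{T\le s<t}(1-\eta\theta_\pm/s)$ over grid times are uniformly comparable to $(T/t)^{\theta_\pm}$. The upper inequality therefore gives $N^2=O(t^{-\theta_+})$. The lower one gives, for $t\ge T$,
$$L(t)\ge c\,(T/t)^{\theta_-}\big(L(T)-\tilde O(T^{-3/5})\big)$$
whenever the last factor is positive. If $\mathcal A>0$, choose $T$ large, rounding to the grid. Then choose $\eta_0$ so small that $L(T)\ge\frac12\mathcal AT^{-1/2}$, by comparison with the continuous flow. We conclude that $N^2\ge ct^{-\theta_-}$ for all large $t$.

By (19), $2\|p\|^2=N^2+\sqrt t\,\dot M+\tilde O(t^{-3/5})$. Summation by parts shows that the average of $\sqrt s\,\dot M$ over the grid times in $[t,2t]$ is $O(t^{-9/10})$. So when $\mathcal A>0$, the average of $\|p\|^2$ over these times is at least $ct^{-\theta_-}$.

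Finally, with $N=O(t^{-1/5})$, the derivation of (26) gives the same formula with error $O(t^{-3/5})$. Since $\theta_\pm<\frac12$, this error is negligible, and both assertions follow. ∎
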